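# A Short Convergence Proof for Two-Sided Randomized Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azzam, Ong and Struthers approximate a matrix $A$ by repeatedly matching two-sided samples $U^\top AV$. Their main theorem gives a linear rate for the mean squared error. This note derives the theorem, for all weights and sampling distributions, from one identity for the entries of the residual. The proof needs no auxiliary propositions, matrix inequalities or Kronecker products, and it also yields the companion lower bound. The two symmetric variants of the theorem are shown to be false as stated, and corrected versions are proved.

**Keywords:** Matrix approximation · Two-sided samples · Sketch-and-project · Linear convergence

## 1 Introduction and Motivation

Quasi-Newton optimization methods maintain an approximate Hessian and change it as little as possible when new information arrives. With random information, such updates become linearly convergent matrix iterations [5]. Azzam, Ong and Struthers [1] reduce the data needed in each step by observing only a small block $U^\top AV$ of the target. Their main result [1, Theorem 1] bounds the mean squared error of the general, non-symmetric update. This note simplifies its proof.

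Section 2 describes the problem, earlier proofs and notation. Section 3 recalls the updates. Section 4.1 contains the whole proof of the main theorem, and Sect. 4.2 treats the symmetric variants. Section 5 concludes.

## 2 Problem, Earlier Proofs, and Terminology

The target $A\in\mathbb R^{m\times n}$ is observed through samples $U_k^\top AV_k$, where $U_k\in\mathbb R^{m\times s_1}$ and $V_k\in\mathbb R^{n\times s_2}$. The analysis must combine the effects of two random projections, one on each side of the residual. The earlier proofs known to us do this in one of two ways.

The first treats one side at a time. The proof in [1] expands the squared residual into four terms and reduces them with a proposition on projectors. It then takes two successive conditional expectations, each followed by an eigenvalue inequality from a second proposition.

The second passes to $\mathbb R^{mn}$, where the update is a sketch-and-project step in the sense of Gower and Richtárik [4]. Bao et al. [2, Theorem 4.1] take this route for the equation $AXB=C$. The shortest argument we know, and the closest to ours, is that of Niu and Zheng [7, Theorem 2.1] for block Kaczmarz sampling. They apply Pythagoras' theorem, rewrite the squared step as a bilinear expression in the two projectors, and average it. They then factor both mean projectors as Gram matrices, vectorize, and bound singular values of Kronecker products.

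Our proof borrows three ideas. Orthogonality of the step and the new residual underlies the analyses in [4,10], and [4] uses it to make the squared error linear in the projector. Averaging both projectors at once is in [7]. Following the error along eigenvectors of a mean projector appears in [3,8]. The contribution here is to combine them so that nothing remains to be estimated except the scalar coefficients of a sum of squares.

We keep the notation of [1]. The weights $W_1\in\mathbb R^{m\times m}$ and $W_2\in\mathbb R^{n\times n}$ are fixed and symmetric positive definite (SPD), and

$$\langle X,Y\rangle_F=\operatorname{Tr}[X^\top Y],\qquad \|X\|_{F(W_1^{-1},W_2^{-1})}=\|W_1^{-1/2}XW_2^{-1/2}\|_F .$$

As in [1, Theorem 1 and Remark 3], the matrices $U_0,V_0,U_1,V_1,\dots$ are independent and have full column rank almost surely. The $U_k$ share one distribution and the $V_k$ another. Their columns need not be orthonormal. The initial approximation $B_0$ is fixed, or is square integrable and independent of the samples. The matrices

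$$\begin{aligned}
\hat y_k&=W_1^{1/2}U_k(U_k^\top W_1U_k)^{-1}U_k^\top W_1^{1/2},\\
\hat z_k&=W_2^{1/2}V_k(V_k^\top W_2V_k)^{-1}V_k^\top W_2^{1/2}
\end{aligned}$$

are symmetric and idempotent. Their means $\mathbf E[\hat y]$ and $\mathbf E[\hat z]$ are therefore symmetric, with eigenvalues

$$0\le y_1\le\dots\le y_m\le1,\qquad 0\le z_1\le\dots\le z_n\le 1 .$$

For approximations $B_k$, the residual and the mean squared error are

$$R_k=W_1^{-1/2}(B_k-A)W_2^{-1/2},\qquad 
\epsilon_k=\mathbf E\big[\|R_k\|_F^2\big]=\mathbf E\Big[\|B_k-A\|^2_{F(W_1^{-1},W_2^{-1})}\Big].$$

## 3 Two-Sided Sampled Algorithms

### 3.1 General Update

The non-symmetric algorithm NS [1, Algorithm 1] is

$$B_{k+1}=B_k+W_1U_k(U_k^\top W_1U_k)^{-1}\,U_k^\top(A-B_k)V_k\,(V_k^\top W_2V_k)^{-1}V_k^\top W_2. \tag{1}$$

Subtract $A$, then multiply by $W_1^{-1/2}$ on the left and $W_2^{-1/2}$ on the right. Since $A-B_k=-W_1^{1/2}R_kW_2^{1/2}$, the result is

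$$R_{k+1}=R_k-\hat y_kR_k\hat z_k. \tag{2}$$

### 3.2 Symmetric Updates

Here $A$ and $B_0$ are symmetric and $W_1=W_2=W$. Algorithm SS1 [1, Algorithm 2] applies Eq. (1) with $V_k=U_k\in\mathbb R^{n\times s}$ in place of an independent $V_k$, so that $\hat y_k=\hat z_k$. Algorithm SS2 [1, Algorithm 3] applies Eq. (1) with $(U_k,V_k)$, applies it again with $(V_k,U_k)$, and takes the symmetric part.

## 4 Convergence Analysis

### 4.1 General Update

**Theorem 1 (Convergence of NS).** *Let $\rho_{\rm NS}=1-y_1z_1=1-\lambda_{\min}(\mathbf E[\hat y])\,\lambda_{\min}(\mathbf E[\hat z])$. Under the assumptions of Sect. 2, the iterates of Eq. (1) satisfy*

$$(1-y_mz_n)^k\,\epsilon_0\;\le\;\epsilon_k\;\le\;\rho_{\rm NS}^{\,k}\,\epsilon_0\qquad(k\ge0).$$

*Proof.* Orthogonal changes of basis in $\mathbb R^m$ and $\mathbb R^n$ preserve Eq. (2), symmetric projectors and the Frobenius norm. We may therefore take $\mathbf E[\hat y]=\operatorname{diag}(y_i)$ and $\mathbf E[\hat z]=\operatorname{diag}(z_j)$.

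The map $X\mapsto X-\hat y_kX\hat z_k$ is self-adjoint and idempotent, because $\hat y_k$ and $\hat z_k$ are. It sends $R_k$ to $R_{k+1}$, so

$$\|R_{k+1}\|_F^2=\langle R_k,\;R_k-\hat y_kR_k\hat z_k\rangle_F. \tag{3}$$

The right side is affine in each projector. Also $R_k,\hat y_k,\hat z_k$ are independent, since $R_k$ is determined by $B_0$ and earlier samples. Taking expectations thus replaces each projector by its diagonal mean:

$$\epsilon_{k+1}=\sum_{i,j}(1-y_iz_j)\;\mathbf E\big[(R_k)_{ij}^2\big]. \tag{4}$$

Every coefficient lies between $1-y_mz_n\ge0$ and $1-y_1z_1$, and the expectations sum to $\epsilon_k$. Induction on $k$ gives both bounds. $\square$

*Remark 1.* The bound printed in [1, Theorem 1] is $\epsilon_{k+1}\le\rho_{\rm NS}^k\epsilon_0$. It follows from Theorem 1 because $\rho_{\rm NS}\le1$. Our lower bound is the NS case of [1, Corollary 2], with the index $k+1$ there corrected to $k$.

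*Remark 2.* Equation (4) also shows that the constant is sharp for all weights and distributions. If the only nonzero entry of $R_0$ in the chosen bases is in position $(1,1)$, then $\epsilon_1=\rho_{\rm NS}\epsilon_0$. If both means are multiples of the identity, their traces give $y_i=s_1/m$ and $z_j=s_2/n$. Then for every $B_0$,

$$\epsilon_k=\Big(1-\frac{s_1s_2}{mn}\Big)^k\epsilon_0 .$$

### 4.2 Symmetric Updates

Theorem 1 does not depend on this subsection. Theorems 2 and 3 of [1] assert the rates $1-z_1^2$ for SS1 and $\rho_{\rm NS}^2$ for SS2, for general distributions. Both assertions fail. In the two examples, $A=W=I_2$.

*Example 1 (SS1 can stall).* Let $U_k$ be uniform on the coordinate vectors $e_1,e_2$, and let

$$B_0=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}.$$

Then $\mathbf E[\hat z]=\frac12I_2$, so the asserted rate is $3/4$. However, only diagonal entries are sampled, and these are already correct. Hence $B_k=B_0\ne A$ for all $k$. The proof in [1] applies Jensen's inequality to $X\mapsto\operatorname{Tr}[(RX)^2]$, which need not be convex when $R$ is indefinite.

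*Example 2 (SS2 need not square the rate).* Let $B_0=2I_2$, and let $U_k,V_k$ be independent and uniform on $e_1,e_2$. The residual stays diagonal, and its $i$th diagonal entry is erased exactly when $U_k=V_k=e_i$. Thus $\epsilon_k=(3/4)^k\epsilon_0=\rho_{\rm NS}^k\epsilon_0$, which exceeds the asserted bound for $k\ge1$.

Gaussian sampling does not rescue the assertion. With $s_1=1$ and $s_2=2$ we have $\hat z_k=I_2$ and $\rho_{\rm NS}=1/2$. The same $B_0$ gives $R_1=I_2-\hat y_0$, so $\epsilon_1=1$, whereas $\rho_{\rm NS}^2\epsilon_0=1/2$. The proof in [1] applies the NS bound to the second correction, whose samples are not independent of the residual being corrected.

Equation (3) requires no independence, and it leads to the following replacements.

**Theorem 2 (Convergence of SS1).** *Let $n\ge2$, and suppose $Q\hat z_kQ^\top$ has the same distribution as $\hat z_k$ for every orthogonal $Q$. This holds, for example, when $W=I$ and $U_k$ is standard Gaussian. Then $z_1=s/n$, and SS1 satisfies*

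$$\epsilon_k\le(1-z_1^2)^k\,\epsilon_0 .$$

*Proof.* The mean $\mathbf E[\hat z]$ commutes with all orthogonal matrices and has trace $s$, so it equals $(s/n)I$. By Eq. (3) and the independence of $R_k$ and $\hat z_k$, it suffices to show that

$$\mathbf E[\langle R,\hat zR\hat z\rangle_F]\ge(s/n)^2\|R\|_F^2$$

for each fixed symmetric $R$. By invariance we may take $R=\operatorname{diag}(r_i)$. Put $a=\mathbf E[\hat z_{11}^2]$, $b=\mathbf E[\hat z_{12}^2]$ and $c=\mathbf E[\hat z_{11}\hat z_{22}]$, where double subscripts denote entries. Permutation invariance gives

$$\mathbf E[\langle R,\hat zR\hat z\rangle_F]=\sum_{i,j}r_ir_j\,\mathbf E[\hat z_{ij}^2]=(a-b)\|R\|_F^2+b\,(\operatorname{Tr}R)^2 .$$

Replacing $e_1,e_2$ by $(e_1\pm e_2)/\sqrt2$ shows that $\hat z_{12}$ is distributed as $(\hat z_{11}-\hat z_{22})/2$. Hence $a=c+2b$. Squaring $\operatorname{Tr}\hat z=s$ and averaging gives $s^2=na+n(n-1)c$. Since $b\ge0$ and $n\ge2$,

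$$(s/n)^2=c+2b/n\le c+b=a-b. \qquad\square$$

For $s=1$, $W=I$ and uniformly random directions, SS1 is the Hessian estimator analyzed earlier by Leventhal and Lewis [6]; see also [9].

**Theorem 3 (Convergence of SS2).** *For every SPD weight and all distributions allowed in Sect. 2, SS2 satisfies $\epsilon_k\le\rho_{\rm NS}^k\epsilon_0$. Equality can hold for all $k$ with $\epsilon_0>0$.*

*Proof.* By Eq. (4), the first correction multiplies the mean squared error by at most $\rho_{\rm NS}$. The second correction and the symmetrization both act on the residual as orthogonal projections, so neither increases its norm. The coordinate sampling in Example 2 attains equality. $\square$

## 5 Conclusions and Future Work

In eigenbases of the two mean projectors, the mean squared error after one NS step is the weighted sum of squares in Eq. (4). The main theorem of [1], its lower bound and the sharpness of its constant can all be read from the coefficients.

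The symmetric algorithms reuse samples, and their published rates do not hold in general. The NS rate remains valid for SS2, and the published SS1 rate holds for rotationally invariant projectors. We have not determined whether that SS1 rate holds for Gaussian samples with an arbitrary weight.
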